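\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\A}{\mathcal A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\clS}{\overline S}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\spn}{span}

\title{Lorentzian problems on nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the existence of longest curves for left-invariant Lorentzian metrics on simply connected nilpotent Lie groups of any dimension. For groups of step at most four we obtain an algebraic necessary and sufficient condition. For groups of step at most six, and for metabelian groups of any step, we prove an alternative: either the metric is globally hyperbolic, or the distance is infinite on a half-space. For model filiform groups we compute the exact threshold between these cases. It shows that the algebraic condition, which is sufficient in every step, is no longer necessary from step five on.
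\end{abstract}

\section{Introduction}

A spacetime of general relativity is a Lorentzian manifold, and the proper time of an observer is the length of a curve in it \cite{BEE}. A left-invariant Riemannian metric on a connected Lie group always has shortest curves. A left-invariant Lorentzian metric may have no longest ones. Two questions therefore come before the study of extremals: which points can be reached, and can they be reached optimally?

Let $G$ be a connected simply connected nilpotent Lie group with Lie algebra $\g$. Put $\g^1=\g$, $\g^{i+1}=[\g,\g^i]$. The \emph{step} is the largest $s$ with $\g^s\ne0$, and $G$ is \emph{metabelian} if $\g^2$ is abelian. Let $\langle\cdot,\cdot\rangle$ be a form of signature $(-,+,\dots,+)$ on $\g$, and let $C$ be its closed future cone. Longest curves are the solutions of the problem
\begin{align}
&\dot q=qu,\qquad u\in C,\qquad q(0)=\Id,\qquad q(\tau_1)=q_1,\label{sys}\\
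&\int_0^{\tau_1}\sqrt{-\langle u,u\rangle}\,d\tau\to\max,\label{len}
\end{align}
with bounded measurable controls $u$ and free $\tau_1$. The attainable set $\A$ of \eqref{sys} is a semigroup. The distance $d(q_1)$ is the supremum in \eqref{len}, and $d=0$ outside $\A$. The metric is \emph{globally hyperbolic} if there are no nonconstant closed trajectories and all sets $\A\cap q\A^{-1}$ are compact \cite{BS}. In that case every point of $\A$ is reached by a longest curve, and $d$ is finite (the Avez--Seifert theorem \cite{BEE}).

Galyaev and Sachkov \cite{GS} considered three such problems on the three-dimensional Heisenberg group, with timelike, spacelike and lightlike commutant $\g^2$. They obtained global controllability in the first, the attainable set and the existence of longest curves in the second, and the extremals in the third. Sachkov \cite{S} extended the first two to one-parameter families and found the optimal synthesis in the spacelike case.

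The same three problems arise on every nilpotent group. Controllability in the first goes back to Hilgert, Hofmann and Lawson \cite{HHL}. Existence in the second follows from a theorem of Lokutsievskiy and Podobryaev \cite{LP}. In the third problem $C$ touches $\g^2$, so the closed left-invariant form positive on $C\setminus0$ used in \cite{LP} does not exist. The general criterion of Beden \cite{B} requires one to find a suitable time function. Gichev \cite{Gi} used Carnot--Carath\'eodory geometry to show that the attainable set is a half-space when the cone has a high enough degree of contact with a certain subspace. For four-dimensional examples and methods, see \cite{L,LL}.

This paper is mainly about the third problem. Let $e$ span the ray $C\cap\g^2$, let $\h=e^\perp$, and let the \emph{depth} $k$ be the largest integer with $e\in\h^k$. For $k=2$ we introduce a condition (R) on the Jordan blocks of certain operators on $\h/\h^2$ (Section~\ref{statement}). The main results are as follows.
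\begin{itemize}
\item \emph{Step at most four.} Every attainable point is reached by a longest curve if and only if $\g^2$ is spacelike, or $\g^2$ is degenerate and either $k=1$, or $k=2$ and (R) holds (Theorem~\ref{crit}, Corollary~\ref{main}). These conditions are sufficient in every step.
\item \emph{Step at most six, or $G$ metabelian.} Existence of longest curves to all attainable points, finiteness of $d$ and global hyperbolicity are equivalent. If they fail, then $d=+\infty$ on a half-space (Theorems~\ref{first} and~\ref{alt}, Corollary~\ref{main}).
\item \emph{Any step.} A longest curve of positive length exists if and only if $\g^2$ is spacelike, or degenerate with $k\le2$ (Corollary~\ref{local}).
\item \emph{Model filiform groups.} For $k=2$, global hyperbolicity is decided by an explicit threshold that depends on the step. Hence the bound four in the first item cannot be raised (Theorem~\ref{fil}).
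\end{itemize}
Theorems~\ref{first} and~\ref{second} are known, and the case $k\ge3$ is a half-space theorem of Gichev's kind. We include their short proofs to make the classification complete.

We identify a nilpotent group with its Lie algebra by $\exp$, and write $\|\cdot\|$ for an auxiliary Euclidean norm. Two standard facts are used throughout.

\textbf{(F1)} The endpoint of a trajectory is a universal finite linear combination of iterated integrals of brackets of the control \cite{St}. So, on bounded sets, it is a Lipschitz function of the nilpotent bracket and of the control in the $L^1$ norm.

\textbf{(F2)} Let $S$ be the attainable set of a left-invariant system whose velocities generate the Lie algebra, of dimension $N$. By Krener's construction \cite[Ch.~8]{AS}, every neighbourhood of $\Id$ contains a product $\exp(\tau_1u_1)\cdots\exp(\tau_Nu_N)$, with admissible $u_i$ and $\tau_i>0$, at which the product is a local diffeomorphism in $(\tau_1,\dots,\tau_N)$. In particular $\Id\in\overline{\Int S}$. As $S$ is a semigroup, so is $\clS$, and $(\Int S)\clS\subset\Int S$.

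\section{The first problem}

\subsection{Problem statement}
Consider \eqref{sys}, \eqref{len} when $\g^2$ contains a timelike vector.

\subsection{Attainable set and existence of optimal trajectories}

\begin{theorem}\label{first}
In the first problem $\A=G$ and $d\equiv+\infty$.
\end{theorem}

\begin{proof}
A closed subsemigroup of $G$ is either a subgroup, or some nonzero homomorphism $G\to\R$ is nonnegative on it \cite{AV}. For $\overline\A$, the differential of such a homomorphism would be nonnegative on $C$ and zero at an interior point of $C$, which is impossible. So $\overline\A$ is a subgroup with interior points, that is, $\overline\A=G$. By (F2), $\A=G$. Any point can thus be reached by a trajectory whose last arc is timelike and arbitrarily long.
\end{proof}

\section{The second problem}

\subsection{Problem statement}
Consider \eqref{sys}, \eqref{len} when $\g^2$ is spacelike, that is, the form is positive definite on it. This includes $\g^2=0$.

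\subsection{Attainable set and existence of optimal trajectories}

The following lemma holds in all three problems.

\begin{lemma}\label{compact}
If $\int\|u\|$ is bounded over the trajectories ending at $q\in\A$, then $q$ is reached by a longest curve. If this holds for every $q\in\A$, the metric is globally hyperbolic.
\end{lemma}

\begin{proof}
Parametrize these trajectories on $[0,1]$ with uniformly bounded controls. The controls with values in a compact convex subset of $C$ form a weakly compact set in $L^2$. Weak convergence of such controls gives uniform convergence of trajectories. The length is concave and continuous, hence weakly upper semicontinuous, so it attains its maximum. The union $\A\cap q\A^{-1}$ of the trajectories is compact. A nonconstant closed trajectory could be traversed any number of times, contrary to the bound for $q=\Id$.
\end{proof}

\begin{theorem}\label{second}
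In the second problem the metric is globally hyperbolic.
\end{theorem}

\begin{proof}
Take $X\in\Int C$ orthogonal to $\g^2$. The functional $-\langle X,\cdot\rangle$ is the differential of a homomorphism $G\to\R$, and $-\langle X,u\rangle\ge c\|u\|$ on $C$ for some $c>0$. Apply Lemma~\ref{compact}.
\end{proof}

\section{The third problem}

\subsection{Problem statement}\label{statement}

In the remaining case the form is degenerate on $\g^2$, with kernel spanned by a lightlike vector $e\in C$. The hyperplane $\h=e^\perp$ contains $\g^2$, so it is an ideal. Choose a lightlike $f\in C$ with $\langle e,f\rangle=-1$, and let $W=\{e,f\}^\perp$, a Euclidean space. The admissible velocities are
\begin{equation}\label{cone}
u=af+w+\sigma e,\qquad a,\sigma\ge0,\qquad w\in W,\qquad |w|^2\le2a\sigma .
\end{equation}
Let $t:G\to\R$ be the homomorphism with $dt(u)=a$. We call $T=\int a$ the \emph{duration} of a trajectory and $E=\int\sigma$ its \emph{energy}. The duration equals the value of $t$ at the endpoint, and
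\begin{equation}\label{CS}
\int|w|\le\sqrt{2TE}.
\end{equation}
So to apply Lemma~\ref{compact} it is enough to bound the energy.

Suppose that the depth $k$ is at least $2$. Put $V_j=\h^j/\h^{j+1}$. The graded Lie algebra $\n=\bigoplus_{j\ge1}V_j$ is generated by $V=V_1$. We identify $V$ with the orthogonal complement of $W\cap\h^2$ in $W$, which makes it Euclidean. Let $D$ be the nilpotent derivation of $\n$ induced by $\ad f$; it preserves each $V_j$. Let $\bar e$ be the class of $e$ in $V_2$, so $\bar e=0$ exactly when $k\ge3$.

For $k=2$, consider the functionals
\begin{equation}\label{p}
p\in V_2^*,\qquad p(\bar e)=1,\qquad p\circ D=0.
\end{equation}
Each defines a skew-symmetric operator $B_p$ on $V$ by $\langle B_px,y\rangle=p([x,y])$.

\medskip
\noindent\textbf{Condition (R).} \emph{There is a functional \eqref{p} such that every Jordan block of $D+B_p:V\to V$ with a nonzero purely imaginary eigenvalue has even size.}
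\medskip

The Euclidean structure of $V$ and the derivation $D$ do not depend on the choice of $f$. Rescaling $e$ multiplies $D$ and $B_p$ by the same number. So (R) depends only on the metric.

\subsection{The model system}

Until Section~\ref{results} we assume $k\ge2$. Let $\m=\R f\ltimes\n$ be the nilpotent Lie algebra in which $\ad f=D$. On its simply connected group consider the \emph{model}
\begin{equation}\label{model}
\dot q=q(af+v+\sigma\bar e),\qquad (a,v,\sigma)\in K,
\end{equation}
where $K=\{(a,v,\sigma):a,\sigma\ge0,\ v\in V,\ |v|^2\le2a\sigma\}$. Let $S$ be its attainable set. Duration, energy, $t$ and the estimate \eqref{CS} carry over to the model.

For $r\ne0$, define $\delta_r$ by $\delta_rf=f$ and $\delta_r|_{V_j}=r^j$. This automorphism of $\m$ acts on controls by $(a,v,\sigma)\mapsto(a,rv,r^2\sigma)$, so it preserves $S$. Negative $r$ is allowed.

A \emph{quotient model} is the image of \eqref{model} modulo a graded ideal of $\m$ contained in $\n$. We use the same notation in it. Its attainable set is the image of that of the model. We need two notions for a quotient model.
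\begin{itemize}
\item It is \emph{full} if $\exp(Tf)\in\Int S$ for some $T>0$. Then $S\supset\{t=T\}$ by dilation, and so $S\supset\{t\ge T\}$.
\item A vector $X\in\n$ is \emph{free} if $\exp(\R X)g\subset\clS$ for some $g$. A free vector stays free in any further quotient.
\end{itemize}

The model is a limit of the original system, by the contraction familiar from asymptotic cones \cite{Pa}. Choose a complement to $\h^{j+1}$ in each $\h^j$, equal to $V$ for $j=1$ and containing $e$ for $j=k$. This identifies $\g$ with $\m$ as a vector space. Put
\[
[X,Y]_r=\delta_r^{-1}[\delta_rX,\delta_rY]_\g .
\]
Then $\delta_r$ is an isomorphism from $(\g,[\,,]_r)$ to $\g$. Since $[\h^i,\h^j]\subset\h^{i+j}$ and $[f,\h^j]\subset\h^j$, the brackets $[\,,]_r$ tend to the bracket of $\m$ as $r\to\infty$.

\begin{lemma}\label{energy}
Let $k=2$, $q\in\A$ and $T=t(q)$. If the trajectories of \eqref{sys} ending at $q$ have unbounded energy, then
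\begin{equation}\label{line}
\exp(\R\bar e)\exp(Tf)\subset\clS .
\end{equation}
In particular, if $\bar e$ is not free in some quotient model, the metric is globally hyperbolic.
\end{lemma}

\begin{proof}
Take a control \eqref{cone} leading to $q$, with energy $r^2$, $r\ge1$. Write $w=v+w'$ with $v\in V$ and $w'\in W\cap\h^2$. For the bracket $[\,,]_r$, the control
\[
\delta_r^{-1}u=af+r^{-1}v+r^{-2}\sigma e+\delta_r^{-1}w'
\]
leads to $\delta_r^{-1}q$, which tends to $\exp(Tf)$ as $r\to\infty$. By \eqref{CS}, the last term has $L^1$ norm $O(1/r)$. The first three terms form a model control of duration $T$ and energy $1$, which is bounded in $L^1$. By (F1) we obtain model trajectories $\gamma_n$ of duration $T$ and energy $1$ with endpoints $q_n\to\exp(Tf)$.

Let $t_n(\varepsilon)$ be the duration of the shortest initial arc of $\gamma_n$ with energy $\varepsilon$. Pass to a subsequence on which $t_n(1/m)\to\theta_m$ for every integer $m\ge1$. The sequence $\theta_m$ is nonincreasing; let $\theta$ be its limit. For each $m$ choose $n$ so large that
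\[
|t_n(1/m)-\theta_m|+|t_n(1/m^2)-\theta_{m^2}|+\|\delta_{\sqrt m}\,q_n-\exp(Tf)\|<1/m .
\]
Cut the model trajectory $\delta_{\sqrt m}\gamma_n$ where its energy first reaches $1/m$ and $1$, and let $m\to\infty$. The first arc has duration tending to $\theta$ and energy tending to $0$. The second has duration tending to $0$ and energy tending to $1$. By \eqref{CS} and (F1), their increments tend to $\exp(\theta f)$ and $\exp\bar e$. The increment of the third arc lies in $S$ and therefore tends to a point of $\clS$, namely $\exp(-\bar e)\exp((T-\theta)f)$.

Multiplying on the right by $\exp(\theta f)$ and applying dilations, we get $\exp(c\bar e)\exp(Tf)\in\clS$ for all $c<0$. For $c\ge0$ this is clear. The last claim follows from Lemma~\ref{compact}.
\end{proof}

\subsection{The case of a full model}

\begin{lemma}\label{stable}
Let nilpotent brackets $[\,,]^\varepsilon$ on a vector space, and linear maps $L_\varepsilon$ from $\R\times V\times\R$ to it, depend continuously on $\varepsilon\ge0$. Let $S_\varepsilon$ be the attainable set for the velocities $L_\varepsilon(K)$. Suppose that $L_0(K)$ generates the Lie algebra for $\varepsilon=0$, and that $q\in\Int S_0$. Then a fixed neighbourhood of $q$ lies in $S_\varepsilon$ for all small $\varepsilon$.
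\end{lemma}

\begin{proof}
Choose $g=\prod_i\exp(\tau_i^0L_0c_i)$, $c_i\in K$, as in (F2), so close to $\Id$ that $g^{-1}q\in S_0$. Fix a control leading to $g^{-1}q$, and let $h_\varepsilon$ be its endpoint in the system with parameter $\varepsilon$. The map
\[
\Psi_\varepsilon(\tau)=\Big(\prod_i\exp(\tau_iL_\varepsilon c_i)\Big)h_\varepsilon,
\]
computed with the bracket $[\,,]^\varepsilon$, is continuous in $(\varepsilon,\tau)$ and takes values in $S_\varepsilon$ for $\tau$ near $\tau^0$. The map $\Psi_0$ is a local diffeomorphism at $\tau^0$, and $\Psi_0(\tau^0)=q$. The claim follows from the stability of the Brouwer degree.
\end{proof}

\begin{lemma}\label{half}
If $\exp(Tf)\in\Int S$ in the model \eqref{model}, then in the original problem $\A\supset\{t\ge T\}$ and $d=+\infty$ on $\{t>T\}$.
\end{lemma}

\begin{proof}
For $(a,v,\sigma)\in K$ we have
\[
\delta_r(af+v+r^{2-k}\sigma e)=af+rv+r^2\sigma e\in C,
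\]
and $af+v+r^{2-k}\sigma e\to af+v+\sigma\bar e$ as $r\to\infty$. Lemma~\ref{stable}, with $\varepsilon=1/r$ and the brackets $[\,,]_r$, gives a neighbourhood $U$ of $\exp(Tf)$ with $\delta_rU\subset\A$ for all large $r$. These sets cover $\{t=T\}$.

Let $t(q)=T+c$ with $c>0$. For every $\sigma>0$ we can write $q=q'\exp(c(f+\sigma e))$ with $t(q')=T$. So $q\in\A$ and $d(q)\ge c\sqrt{2\sigma}$.
\end{proof}

\begin{lemma}\label{easy}
In a quotient model with $\bar e=0$ we have $\exp(Tf)\in\Int S$ for every $T>0$. A quotient model with $D=0$ is full.
\end{lemma}

\begin{proof}
Let $\bar e=0$. All velocities $af+v$ with $a>0$ are admissible, so $\exp V\subset\clS$. Since $V$ generates $\n$, we get $\exp\n\subset\clS$ and $\clS=\{t\ge0\}$. By (F2), $\{t>0\}\subset(\Int S)\clS\subset\Int S$.

Let $D=0$, and put $L_\varepsilon(a,v,\sigma)=af+v+\varepsilon\sigma\bar e$. By the preceding argument and Lemma~\ref{stable}, $\exp f\in\Int S_\varepsilon$ for some $\varepsilon>0$. The linear map that fixes $\n$ and sends $f$ to $f/\varepsilon$ is an automorphism. It takes $L_\varepsilon(a,v,\sigma)$ to the model velocity with control $(a/\varepsilon,v,\varepsilon\sigma)\in K$. Hence $\exp(f/\varepsilon)\in\Int S$.
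\end{proof}

\subsection{The case of a non-full model}

\begin{lemma}\label{sep}
In a non-full quotient model, let $Z\subset\n$ be a graded subspace such that $\R f\oplus Z$ is abelian and $\exp(\R f\oplus Z)$ meets $\Int S$. Then there is a nonzero $\lambda\in Z^*$, homogeneous of even degree under dilations, such that
\[
X\in Z,\quad \exp(Tf+X)\in\clS\quad\Longrightarrow\quad\lambda(X)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $X\in Z$ with $\exp(Tf+X)\in\Int S$ for some $T$. It is nonempty, open in $Z$, closed under addition and invariant under all $\delta_r$. It does not contain $0$.

Suppose that $\sum c_iX_i=0$ with $c_i>0$ and $X_i\in\Sigma$. Rescaling the $X_i$ slightly, we can make the $c_i$ rational. Clearing denominators gives $0\in\Sigma$, which is false. So $0$ is outside the convex hull of $\Sigma$, and some nonzero functional is nonnegative on $\Sigma$. Applying $\delta_r$ with $r\to+\infty$ shows that its highest homogeneous component $\lambda$ is nonnegative on $\Sigma$ as well. If the degree of $\lambda$ were odd, invariance under $\delta_{-1}$ would make $\lambda$ vanish on the open set $\Sigma$. So the degree is even.

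If $\exp(Tf+X)\in\clS$, then $\Sigma+nX\subset\Sigma$ for all $n\ge1$ by (F2). Hence $\lambda(X)\ge0$.
\end{proof}

\begin{lemma}\label{minimal}
Suppose that the model is not full. In a non-full quotient model of least dimension the following hold.
\begin{enumerate}
\item[(a)] $\bar e\ne0$ and $D\ne0$.
\item[(b)] The elements of $\n$ central in $\m$ form a line $\R z$, where $z\in V_j$ and $j$ is even. The quotient by $\R z$ is full. For a suitable sign of $z$,
\begin{equation}\label{sign}
\exp(Tf+cz)\in\clS\quad\Longrightarrow\quad c\ge0 .
\end{equation}
\item[(c)] $V_i=0$ for $i>j$, and the step of $G$ is at least $j+1$.
\item[(d)] No abelian ideal of $\m$ lying in $\n$ contains a nonzero free vector.
\item[(e)] If $j\le4$, then $\bar e$ is not free.
\item[(f)] If $j=2$, then $V_2=\R z$, and $\bar e$ is a positive multiple of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is Lemma~\ref{easy}.

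(b) Let $Z$ be the intersection of $\n$ with the centre of $\m$. It is graded and nonzero, so $\m/Z$ is full by minimality. Take $g\in\Int S$. For large $T$, fullness of $\m/Z$ gives $h\in S$ with $gh\in\exp(Tf+Z)$. Thus Lemma~\ref{sep} applies and gives a functional $\lambda$. Its kernel is a graded ideal. The quotient by this kernel is not full, because no point $\exp(Tf+X)$ with $\lambda(X)<0$ is attainable in it. By minimality $\ker\lambda=0$, and (b) follows.

(c) A nonzero ideal of a nilpotent Lie algebra meets the centre. So every nonzero ideal of $\m$ lying in $\n$ contains $z$. Hence $\bigoplus_{i>j}V_i=0$. The brackets
\[
[v_1,[\dots,[v_{i-1},Dv_i]\dots]],\qquad v_1,\dots,v_i\in V,\quad i\ge1,
\]
span an ideal. It is nonzero, since $D\ne0$ and $V$ generates $\n$. So one of these brackets with $i=j$ is nonzero. It is the image of a bracket of $f$ and $j$ elements of $\h$, whence $\g^{j+1}\ne0$.

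(d) Let $X\ne0$ lie in such an ideal, with $\exp(\R X)g\subset\clS$. For $h\in S$ and $c\in\R$, the semigroup $\clS$ contains
\[
\exp(-cX)g\cdot h\cdot\exp(cX)g=\exp(cX')\,ghg,\qquad X'=\Ad(gh)X-X .
\]
So $X'$ is free and lies in the same ideal. If $X$ is not central, its stabilizer has empty interior, and we can choose $h\in S$ with $X'\ne0$. Also $X\in\m^i$ implies $X'\in\m^{i+1}$. After finitely many repetitions we reach a nonzero central free vector. Thus $\exp(\R z)g'\subset\clS$ for some $g'$. Since $\m/\R z$ is full, there is $h\in S$ with $g'h\in\exp(\R f+\R z)$. This contradicts \eqref{sign}.

(e) Suppose that $\exp(\R\bar e)g\subset\clS$. For $v\in V$ and $\rho>0$ put
\[
\xi=\frac v\rho+\frac{|v|^2}{2\rho^3}f .
\]
The velocity $\rho\bar e+\xi$ is admissible, so $\exp(\rho\bar e+\xi)\exp(-\rho\bar e)g\in\clS$. The product $\exp(\rho\bar e+\xi)\exp(-\rho\bar e)$ is the endpoint of the curve with left logarithmic derivative $e^{\tau\rho\ad\bar e}\xi$, $0\le\tau\le1$. By (c), $(\ad\bar e)^2v=0$ and $(\ad\bar e)^3f=0$. So this derivative tends uniformly to $\tau[\bar e,v]$ as $\rho\to\infty$. We obtain $\exp(\frac12[\bar e,v])g\in\clS$ for all $v\in V$.

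Thus each $[\bar e,v]$ is free. It lies in the abelian ideal $V_3\oplus V_4$, so it is zero by (d). Then $\bar e$ lies in the centre of $\n$, which is an abelian ideal of $\m$. This contradicts (a) and (d).

(f) Here $V_2$ is central in $\n$, so the kernel of the nilpotent operator $D|_{V_2}$ is $\R z$. If $V_2\ne\R z$, there is $y\in V_2$ with $Dy=z$. Since $\m/\R z$ is full, $S$ contains points $g_\pm=\exp(\pm y+c_\pm z)\exp(Tf)$. For $\tau>0$ it then contains
\[
g_+\exp(\tau f)g_-=\exp\big((2T+\tau)f+(c_++c_--T-\tau)z\big),
\]
which contradicts \eqref{sign} for large $\tau$. So $V_2=\R z$. The last claim follows from (a), \eqref{sign} and $\exp\bar e\in S$.
\end{proof}

\subsection{The spectral condition}

Let $k=2$, let $p$ satisfy \eqref{p}, and write $B=B_p$. Let $\m_p=\R f\oplus V\oplus\R\bar e$ be the quotient of $\m$ by the ideal $\ker p\oplus V_3\oplus V_4\oplus\cdots$. In the coordinates $q=\exp(tf)\exp(x+y\bar e)$, this quotient model reads
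\begin{equation}\label{wave}
\dot t=a,\qquad \dot x=v-aDx,\qquad \dot y=\sigma+\tfrac12\langle Bx,v\rangle .
\end{equation}
These are the causal curves of a plane wave. For plane waves, the link between focusing and the failure of global hyperbolicity goes back to Penrose \cite{Pe}. Evenness of Jordan blocks, as in the next lemma, is a classical condition in the theory of Riccati equations \cite{LR}.

\begin{lemma}\label{spectral}
The following are equivalent.
\begin{enumerate}
\item[(i)] All Jordan blocks of $D+B$ with nonzero purely imaginary eigenvalues have even size.
\item[(ii)] For every compactly supported Lipschitz function $x:\R\to V$,
\[
Q(x)=\int\big(|\dot x+Dx|^2+\langle Bx,\dot x+Dx\rangle\big)\,dt\ge0 .
\]
\item[(iii)] In the quotient model $\m_p$, the inclusion $\exp(Tf+c\bar e)\in\clS$ implies $c\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Leftrightarrow$(ii). The identity $p\circ D=0$ gives $BD+D^\top B=0$. Hence
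\[
H(\omega)=(D^\top-i\omega)(D+B+i\omega)
\]
is Hermitian for real $\omega$, and $H(-\omega)=\overline{H(\omega)}$. By Plancherel's formula, $Q(x)$ is a positive multiple of $\int\hat x^*H\hat x\,d\omega$. So $H\ge0$ implies (ii). Conversely, (ii) extends by density to all real Schwartz functions. Concentrating $\hat x$ near $\pm\omega$ gives $H(\omega)\ge0$.

By Rellich's theorem \cite[Ch.~II, \S6]{K}, $H=U\operatorname{diag}(\mu_l)U^*$, with $U(\omega)$ unitary and $U,\mu_l$ analytic on $\R$. All $\mu_l$ are positive for large $|\omega|$. So $H\ge0$ on $\R$ if and only if all zeros of the $\mu_l$ in $\R\setminus0$ have even order. Near $\omega_0\ne0$ the factor $D^\top-i\omega$ is invertible, as $D$ is nilpotent. Thus $\operatorname{diag}(\mu_l)$ and $D+B+i\omega$ have the same local Smith form at $\omega_0$. This means that the orders of the zeros of the $\mu_l$ at $\omega_0$ are the sizes of the Jordan blocks of $D+B$ with eigenvalue $-i\omega_0$.

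(iii)$\Rightarrow$(ii). We may assume that $x$ is supported in $[0,T]$. By \eqref{wave}, the control $a=1$, $v=\dot x+Dx$, $\sigma=|v|^2/2$ leads to $\exp(Tf+\frac12Q(x)\bar e)$.

(ii)$\Rightarrow$(iii). Take trajectories whose terminal values $(x_n,y_n)$ tend to $(0,c)$. After adding a small positive constant to $a$ and reparametrizing, we may assume $a=1$. Extend each trajectory for a unit of time, moving $x$ linearly to $0$ with $\sigma=|v|^2/2$. This changes $y$ by $O(|x_n|^2)$. By \eqref{wave}, the new terminal value of $y$ is at least $\frac12Q(x)\ge0$. Hence $c\ge0$.
\end{proof}

\subsection{Attainable set and existence of optimal trajectories}\label{results}

\begin{theorem}\label{any}
In the third problem, for $G$ of any step, the following hold.
\begin{enumerate}
\item If $k=1$, or if $k=2$ and \textup{(R)} holds, the metric is globally hyperbolic.
\item If $k=2$, there is $T_0>0$ such that every $q\in\A$ with $t(q)\le T_0$ is reached by a longest curve.
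\item If $k\ge3$, then $\A=\{t>0\}\cup\{\exp(ce):c\ge0\}$, and $d=+\infty$ on $\{t>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $N$ is a nilpotent operator and $X\ne0$, the nonzero vectors $N^iX$ are linearly independent. So there is a functional $\ell$ with $\ell(e^{tN}X)\equiv1$. We use this twice.

1. Let $k=1$. Modulo $\exp\h^2$, write $q=\exp(x)\exp(tf)$ with $x\in\h/\h^2$. Then $\dot x=e^{t\ad f}(w+\sigma e)$ in $\h/\h^2$. Choose $\ell$ on this space with $\ell(e^{t\ad f}e)\equiv1$. By \eqref{CS}, the endpoint satisfies $\ell(x)\ge E-c(T)\sqrt E$. So the endpoint bounds the energy, and Lemma~\ref{compact} applies.

If $k=2$ and (R) holds, Lemma~\ref{spectral} excludes \eqref{line} for every $T$. Apply Lemmas~\ref{energy} and~\ref{compact}.

2. In the model modulo $V_3\oplus V_4\oplus\cdots$, write $q=\exp(x+y)\exp(tf)$ with $x\in V$, $y\in V_2$. Then
\[
\dot x=e^{tD}v,\qquad \dot y=\sigma e^{tD}\bar e+\tfrac12[x,\dot x].
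\]
Choose $\ell\in V_2^*$ with $\ell(e^{tD}\bar e)\equiv1$. For trajectories of duration $T\le1$, estimate \eqref{CS} gives $\ell(y)\ge E(1-cTC_0)$ with constants $c,C_0$ independent of the trajectory. So for some $T_0>0$ we have $\ell(y)\ge0$ on $S\cap\{t<2T_0\}$. This excludes \eqref{line} for $T\le T_0$. Apply Lemmas~\ref{energy} and~\ref{compact}.

3. Here $\bar e=0$, so Lemmas~\ref{easy} and~\ref{half} apply with every $T>0$. A trajectory of zero duration has $a=0$ and $w=0$, and runs along the ray.
\end{proof}

\begin{theorem}\label{alt}
In the third problem, suppose that $G$ has step at most six, or that $[\h,\h]$ is abelian. Then exactly one of the following holds.
\begin{enumerate}
\item[(A)] The metric is globally hyperbolic.
\item[(B)] For some $T>0$, $\A\supset\{t\ge T\}$ and $d=+\infty$ on $\{t>T\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases exclude each other, since $d$ is finite in case (A). By Theorem~\ref{any} we may assume $k=2$. If the model is full, Lemma~\ref{half} gives (B).

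Otherwise pass to the quotient of Lemma~\ref{minimal}. If the step is at most six, then $j\le4$ by (b) and (c), so $\bar e$ is not free by (e). If $[\h,\h]$ is abelian, then $\bar e$ lies in the abelian ideal $\bigoplus_{i\ge2}V_i$, so it is not free by (a) and (d). In both cases Lemma~\ref{energy} gives (A).
\end{proof}

\begin{theorem}\label{crit}
In the third problem, suppose that $G$ has step at most four. The metric is globally hyperbolic if and only if $k=1$, or $k=2$ and \textup{(R)} holds. Otherwise \textup{(B)} holds.
\end{theorem}

\begin{proof}
By Theorems~\ref{any} and~\ref{alt}, it remains to derive (R) from global hyperbolicity when $k=2$. By Lemma~\ref{half} the model is not full. In the quotient of Lemma~\ref{minimal}, $j$ is even and $j+1\le4$, so $j=2$. By (f) we may take $z$ to be the image of $\bar e$. The projection of the original space $V_2$ onto $\R z$ is then $X\mapsto p(X)z$, where $p$ satisfies \eqref{p}.

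By (c), the minimal quotient is a quotient of $\m_p$. So \eqref{sign} gives property (iii) of Lemma~\ref{spectral}, and (R) follows.
\end{proof}

The corollaries below combine all three problems.

\begin{corollary}\label{main}
Let $G$ have step at most six or be metabelian. For any left-invariant Lorentzian metric on $G$ the following are equivalent:
\begin{enumerate}
\item the metric is globally hyperbolic;
\item every attainable point is reached by a longest curve;
\item $d$ is finite everywhere.
\end{enumerate}
If the step is at most four, they hold if and only if $\g^2$ is spacelike, or $\g^2$ is degenerate and either $k=1$, or $k=2$ and \textup{(R)} holds.
\end{corollary}

\begin{proof}
The implications $1\Rightarrow2\Rightarrow3$ always hold. The rest follows from Theorems~\ref{first}, \ref{second}, \ref{alt} and~\ref{crit}.
\end{proof}

\begin{corollary}\label{local}
For $G$ of any step, a longest curve of positive length exists if and only if $\g^2$ is spacelike, or $\g^2$ is degenerate and $k\le2$.
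\end{corollary}

\begin{proof}
In the listed cases, Theorems~\ref{second} and~\ref{any} give a longest curve to $\exp X$ for small $X\in\Int C$. In the other cases $d$ takes only the values $0$ and $+\infty$, by Theorems~\ref{first} and~\ref{any}.
\end{proof}

\begin{corollary}
For $G$ of step two, every attainable point is reached by a longest curve if and only if $\g^2$ is spacelike, or $\g^2$ is degenerate and $e\notin[e^\perp,e^\perp]$.
\end{corollary}

\begin{proof}
We must show that (R) fails when $k=2$. Let $p$ satisfy \eqref{p}. Since $V_2=[V,V]$, the skew-symmetric operator $B_p$ is nonzero. The space $DV$ is represented by central elements of $\g$, so both $D$ and $B_p$ vanish on it. On $V/DV$ the operators $D+B_p$ and $B_p$ agree. Hence $D+B_p$ has a nonzero imaginary eigenvalue whose Jordan blocks have size one.
\end{proof}

For example, on the Heisenberg group of dimension $2n+1$ with lightlike centre, $e^\perp$ is abelian only for $n=1$. So longest curves reach all attainable points in the third problem of \cite{GS}, whereas (B) holds for every $n\ge2$.

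\section{The third problem on filiform groups}

\subsection{Problem statement}

The model filiform algebra of step $s\ge3$ has a basis $X,Y_0,\dots,Y_{s-1}$ with nonzero brackets $[X,Y_i]=Y_{i+1}$, $0\le i\le s-2$. For $s=3$ it is the Engel algebra. Theorems~\ref{first}--\ref{any} decide global hyperbolicity for all metrics on it except those with degenerate $\g^2$ and $k=2$. Consider such a metric.

The ideal $\h$ is not abelian, so $\h=\R(X+cY_0)\oplus\g^2$ for some $c$, and $\h^j=\spn(Y_j,\dots,Y_{s-1})$ for $j\ge2$. Thus $V$ is a plane, and $DV$ is the line spanned by the class of $Y_1$. Let $\xi\in V$ be a unit vector orthogonal to $DV$. Define $\kappa\ne0$ by
\[
\bar e=\kappa\,\frac{[D\xi,\xi]}{|D\xi|^2}.
\]
This number does not depend on the sign of $\xi$ or on the scale of $e$. Every $\kappa\ne0$ occurs: take $f=Y_0$, $e=\kappa Y_2$, and the remaining basis vectors as an orthonormal basis of $W$.

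Scale $e$ so that $|D\xi|=1$. In $\m$ put $\eta_0=f$ and $\eta_{i+1}=[\xi,\eta_i]$. The $\eta_i$ commute, $\xi,\eta_1$ is an orthonormal basis of $V$, and $\bar e=\kappa\eta_2$. Write
\[
q=\exp(y)\exp(x\xi),\qquad y=\sum_{j=0}^{s-1}y_j\eta_j,\qquad v=v_1\xi+v_2\eta_1 .
\]
The model becomes $\dot x=v_1$, $\dot y=e^{x\ad\xi}(a\eta_0+v_2\eta_1+\kappa\sigma\eta_2)$. In particular,
\begin{equation}\label{yj}
j!\,\dot y_j=x^{j-2}\big(ax^2+jv_2x+\kappa j(j-1)\sigma\big),\qquad 2\le j\le s-1 .
\end{equation}

\subsection{Attainable set and existence of optimal trajectories}

\begin{theorem}\label{fil}
Consider a metric with degenerate commutant and $k=2$ on the model filiform group of step $s\ge3$. Let $n$ be the largest even integer less than $s$, and put
\[
\kappa_s=\frac n{2(n-1)} .
\]
If $\kappa\ge\kappa_s$, the metric is globally hyperbolic. If $\kappa<\kappa_s$, then \textup{(B)} holds.
\end{theorem}

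\begin{proof}
Let $\kappa\ge\kappa_s$. Then
\[
ax^2+\kappa n(n-1)\sigma\ge ax^2+\tfrac12n^2\sigma\ge n\sqrt{2a\sigma}\,|x|\ge n|v_2x| .
\]
By \eqref{yj}, $y_n\ge0$ on $\clS$. Suppose that $\exp(\R\bar e)g\subset\clS$, and take $h\in S$ with $x(h)=1$. The point $h\exp(c\bar e)g\in\clS$ has coordinate $y_n=y_n(hg)+c\kappa/(n-2)!$, which is negative for suitable $c$. So $\bar e$ is not free, and Lemma~\ref{energy} applies.

Let $\kappa<\kappa_s$, and suppose that the model is not full. From any point of $\Int S$ we can steer $x$ to $0$, staying in $\Int S$. So Lemma~\ref{sep} applies to $Z=\spn(\eta_1,\dots,\eta_{s-1})$. It gives an even $j\le n$ such that $y_j$ does not change sign on $S\cap\{x=0\}$.

Now move $x$ from $0$ to $1$ along a fixed arc, apply the constant control $a=1$, $v_1=0$, $\sigma=v_2^2/2$ for a long time, and return $x$ to $0$ along a fixed arc. On the middle arc,
\[
j!\,\dot y_j=1+jv_2+\tfrac12\kappa j(j-1)v_2^2 .
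\]
The discriminant $j^2-2\kappa j(j-1)$ is positive, since $\kappa<\kappa_s\le j/(2(j-1))$. So we can choose $v_2$ to give the terminal value of $y_j$ either sign, a contradiction. The model is full, and Lemma~\ref{half} gives (B).
\end{proof}

\begin{corollary}
For every $s\ge5$ there is a globally hyperbolic left-invariant metric on a nilpotent group of step $s$ for which $k=2$ and \textup{(R)} fails.
\end{corollary}

\begin{proof}
On the filiform group the only functional \eqref{p} is given by $p(\eta_2)=1/\kappa$. Then
\[
(D+B_p)\xi=(1/\kappa-1)\eta_1,\qquad (D+B_p)\eta_1=-\xi/\kappa .
\]
So $(D+B_p)^2$ is multiplication by $(\kappa-1)/\kappa^2$, and (R) holds exactly when $\kappa\ge1$. For $s\ge5$ we have $\kappa_s\le2/3$. Take $\kappa\in[\kappa_s,1)$.
\end{proof}

\section{Conclusion}

For simply connected nilpotent groups of step at most four, and for model filiform groups of any step, we have determined all left-invariant Lorentzian metrics for which every attainable point is reached by a longest curve. For step at most six, and for metabelian groups, this property is equivalent to global hyperbolicity, and when it fails the distance is infinite on a half-space.

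Two questions are left open, both for degenerate commutant and depth two. We do not know whether the alternative of Theorem~\ref{alt} holds for all groups of step seven or more. We also have no explicit criterion that covers all groups of step five or more.

\begin{thebibliography}{99}

\bibitem{BEE} J.K. Beem, P.E. Ehrlich, K.L. Easley. \emph{Global Lorentzian Geometry}. 2nd ed., Marcel Dekker, 1996.

\bibitem{BS} A.N. Bernal, M. S\'anchez. Globally hyperbolic spacetimes can be defined as ``causal'' instead of ``strongly causal''. \emph{Class. Quantum Grav.} 24 (2007), 745--749.

\bibitem{GS} I.A. Galyaev, Yu.L. Sachkov. Lorentzian problems on the Heisenberg group (in Russian). arXiv:2407.07379.

\bibitem{S} Yu.L. Sachkov. Families of Lorentzian problems on the Heisenberg group. arXiv:2511.19140.

\bibitem{HHL} J. Hilgert, K.H. Hofmann, J.D. Lawson. Controllability of systems on a nilpotent Lie group. \emph{Beitr\"age Algebra Geom.} 20 (1985), 185--190.

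\bibitem{LP} L.V. Lokutsievskiy, A.V. Podobryaev. Existence theorem for sub-Lorentzian problems. \emph{J. Dyn. Control Syst.} 30 (2024); arXiv:2401.07975.

\bibitem{B} R.G. Beden. Global hyperbolicity criterion for regular sub-Lorentzian manifolds. arXiv:2611.19336.

\bibitem{Gi} V.M. Gichev. Attainable sets for left invariant control systems and Carnot--Carath\'eodory metrics on nilpotent Lie groups. arXiv:math/0003203.

\bibitem{L} A.V. Levichev. Methods for studying the causal structure of homogeneous Lorentz manifolds. \emph{Siberian Math. J.} 31 (1990), 395--408.

\bibitem{LL} A. Levichev, V. Levicheva. Distinguishability conditions and the future semigroup. \emph{J. Lie Theory} 2 (1992), 205--212.

\bibitem{St} R.S. Strichartz. The Campbell--Baker--Hausdorff--Dynkin formula and solutions of differential equations. \emph{J. Funct. Anal.} 72 (1987), 320--345.

\bibitem{AS} A.A. Agrachev, Yu.L. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

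\bibitem{AV} H. Abels, E.B. Vinberg. Subsemigroups of nilpotent Lie groups. \emph{J. Lie Theory} 30 (2020), 171--178.

\bibitem{Pa} P. Pansu. Croissance des boules et des g\'eod\'esiques ferm\'ees dans les nilvari\'et\'es. \emph{Ergodic Theory Dynam. Systems} 3 (1983), 415--445.

\bibitem{Pe} R. Penrose. A remarkable property of plane waves in general relativity. \emph{Rev. Mod. Phys.} 37 (1965), 215--220.

\bibitem{LR} P. Lancaster, L. Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{K} T. Kato. \emph{Perturbation Theory for Linear Operators}. 2nd ed., Springer, 1976.

\end{thebibliography}
\end{document}
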